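\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\bX}{\bm X}
\newcommand{\bZ}{\bm Z}
\newcommand{\ba}{\bm a}
\newcommand{\bv}{\bm v}
\newcommand{\be}{\bm e}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bSigma}{\bm\Sigma}

\begin{document}

\begin{center}
{\bf\Large Design-Assisted Regression under Overlapping Latent Regimes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\bf Abstract}
We study sparse linear regression confounded by $k$ unobserved regimes. The covariates form a Gaussian mixture with unknown common covariance, and the errors are restricted only through their conditional mean and variance. The regimes may overlap arbitrarily, so the latent effect need not be predictable from the covariates. We show that the covariate distribution nevertheless supplies instruments that remove the confounding, and we determine how much knowledge of this distribution is worth. With $n$ outcomes, $N\ge n$ covariate vectors and $d=s\log(ep/s)$, the minimax $\ell_2$ error for an $s$-sparse coefficient in $\mathbb R^p$ has exact order
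\[
\sqrt{d/n}+n^{-1/(4k-2)}+N^{-1/(4k)}+\min\bigl\{(d/n)^{1/(4k-2)},\,(d/N)^{1/(4k)}\bigr\}.
\]
Unlabeled covariates therefore improve the rate polynomially, and a known design can eliminate the cost of confounding. We also give a polynomial-time estimator. Without unlabeled data, efficient statistical query algorithms need the accuracy of order $s^{2k-1}$ samples, although order $s\log p$ samples suffice statistically.
\end{quotation}

\section{Introduction}

When the units of a study fall into groups with different intercepts, the classical remedy is to condition on the group, through fixed effects or group means (Mundlak, 1978). In pooled observational data the groups are often unrecorded. If they shift both the covariates and the outcome, a regression that ignores them converges to the wrong coefficient.

Ye et al.\ (2026) propose to use the marginal distribution of the covariates against this distortion. Their design-assisted estimator augments the regression with features built from that distribution. Its oracle bound contains the error $\bar\delta_n$ with which the features approximate the latent effect $U$. For latent subpopulations they suggest estimated subgroup indicators or distances to estimated centers. However, every feature map has $\bar\delta_n^2\ge\E\{\Var(U\mid\bX)\}$, so the bound does not give consistency when the subpopulations overlap. This raises a question: can the design remove a latent effect that it cannot predict, and how much does it then help to know the design?

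Other treatments of hidden confounding rely on additional resources. Grouped fixed effects use repeated observations of each unit (Bonhomme and Manresa, 2015). Spectral deconfounding needs a confounder that affects many covariates (\'Cevid et al., 2020). Saha et al.\ (2026) obtain finite-sample bounds for a categorical confounder from three conditionally independent views, under nondegeneracy conditions. The model closest to ours is that of Burauel et al.\ (2024), who prove identifiability when the exogenous variables of both the cause and the effect are Gaussian mixtures. The use of non-normality for identification goes back at least to Reiers{\o}l (1950). It underlies higher-moment instruments (Lewbel, 1997), latent instruments (Ebbes et al., 2005), and the cumulant method of Nath and Yuan (2026). To our knowledge, this literature has no minimax rate for a sparse coefficient under overlapping regimes and mean-independent errors.

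Sharp results without separation do exist for estimating the mixture itself in Wasserstein distance. On the line, the rate is $n^{-1/(4k-2)}$ with known variance (Heinrich and Kahn, 2018) and $n^{-1/(4k)}$ with unknown variance (Wu and Yang, 2020). In $\mathbb R^p$ it is $(p/n)^{1/4}+n^{-1/(4k-2)}$ with known covariance (Doss et al., 2023) and $(p/n)^{1/(4k)}$ with unknown common covariance (Bui, 2026). We borrow polynomial majorization and a variance comparison from Wu and Yang, and the plan of reducing dimension before refitting from Doss et al.

In this paper, we answer the question by finding the minimax rate jointly in the labeled sample size, the unlabeled sample size, the dimension and the sparsity, with no logarithmic gap. No separation, minimal weight or pervasiveness condition is imposed. The main device is a polynomial of the covariates whose mean is nearly zero in every regime but which remains correlated with the within-regime variation. The result shows that the coefficient can be estimated strictly faster than the mixing distribution can be learned from the covariates. It also gives the exact order of the number of unlabeled observations that is as good as knowing the design.

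\section{Regression under overlapping regimes}

\subsection{Notations}

Fix an integer $k\ge2$ and a number $L\ge2$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $k$ and $L$. For $1\le s\le p$, put $d=s\log(ep/s)$ and $s_*=2(k+1)s$. Let $\Sp(s)$ be the set of unit vectors in $\mathbb R^p$ with at most $s$ nonzero entries, and let $\be_j$ be the coordinate vectors. The letter $W$ denotes a standard normal variable, with density $\phi$, independent of the regime. The monic Hermite polynomials are $H_j$. For a polynomial $q$ in one variable, $\|q\|$ is the sum of the absolute values of its coefficients.

\subsection{Model and estimator}\label{sec:model}

Let $\xi\in\{1,\dots,k\}$ be an unobserved regime with probabilities $w_1,\dots,w_k\ge0$, and let $\bZ\sim N(\bm0,\bSigma)$ be independent of $\xi$. The model is
\begin{equation}\label{model}
\bX=\bmu_\xi+\bZ,\qquad Y=\bX^\top\bbeta^0+U+\varepsilon,\qquad U=u_\xi,\qquad \E(\varepsilon\mid\bX,\xi)=0 .
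\end{equation}
We observe $n$ independent copies of $(\bX,Y)$ and $N-n\ge0$ further independent copies of $\bX$. The parameter $\vartheta=\{(w_g,\bmu_g,u_g)_{g\le k},\bSigma,\bbeta\}$ is unknown. It ranges over the compact set $\Theta$ specified in Section~\ref{sec:cond}, and its true value is $\vartheta^0$.

For a direction $\ba\in\Sp(s_*)$, define
\[
M=\ba^\top\bmu_\xi,\qquad V=u_\xi+\bmu_\xi^\top\bbeta^0,\qquad \sigma^2=\ba^\top\bSigma\ba,\qquad \gamma=\ba^\top\bSigma\bbeta^0 .
\]
Then $T=\ba^\top\bX=M+\sigma W$. Gaussian integration by parts gives, for every polynomial $q$,
\begin{equation}\label{stein}
\E\{Yq(T)\}=\E\{Vq(T)\}+\gamma\,\E q'(T).
\end{equation}
A \emph{scalar model} consists of a law of $(M,V)$ with at most $k$ atoms, together with numbers $\sigma^2\ge0$ and $\gamma$, such that $|M|,|V|,\sigma^2,|\gamma|\le R:=2kL^2$. With $T=M+\sigma W$, its moments are
\[
A_j=\E T^j\quad(0\le j\le2k),\qquad B_j=\E(VT^j)+j\gamma\,\E T^{j-1}\quad(0\le j\le2k-1).
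\]
Each $\vartheta\in\Theta$ and $\ba\in\Sp(s_*)$ induce a scalar model, whose moments we denote by $A_j(\ba;\vartheta)$ and $B_j(\ba;\vartheta)$. By \eqref{stein}, $B_j=\E(YT^j)$, so all these moments can be estimated.

To see why they determine $\gamma$, associate with a polynomial $f$ the real polynomial $\psi_{f,\sigma}(t)=\E f(t+\mathrm i\sigma W)$. It has the same degree as $f$, and
\begin{equation}\label{heat}
\E\psi_{f,\sigma}(x+\sigma W)=f(x),\qquad \psi_{f,\sigma}'=\psi_{f',\sigma}.
\end{equation}
Also $\|\psi_{f,\sigma}\|\le C\|f\|$ when the degree is at most $2k$ and $\sigma^2\le R$. If $f$ vanishes at all values of $M$, then \eqref{stein} gives $\E\{Y\psi_{f,\sigma}(T)\}=\gamma\,\E f'(M)$. A simple zero at one value and double zeros at the others make $\E f'(M)\neq0$. Thus $\psi_{f,\sigma}(T)$ is an instrument built from the design alone. It becomes weak as the regimes merge, and Lemma~\ref{lem:inst} constructs a regularized version.

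The estimator uses these instruments implicitly, through moment matching. Split the labeled and the unlabeled observations into two halves each.

\emph{Step 1 (pilot fit).} Let $\mathcal N$ be the union, over all supports of size $\min(s_*,p)$, of minimal $1/(4k)$-nets of the corresponding unit spheres. For $\ba\in\mathcal N$, compute from the first half the median-of-means estimates $\hat A_j(\ba)$ and $\hat B_j(\ba)$, using $\lceil2d\rceil$ blocks. The estimates $\hat A_j$ use both labeled and unlabeled covariates. Let $\tilde\vartheta$ minimize over $\Theta$ the criterion
\begin{equation}\label{crit}
F(\vartheta)=\sqrt N\max_{\ba\in\mathcal N,\,j}|\hat A_j(\ba)-A_j(\ba;\vartheta)|+\sqrt n\max_{\ba\in\mathcal N,\,j}|\hat B_j(\ba)-B_j(\ba;\vartheta)| .
\end{equation}

\emph{Step 2 (confounded directions).} Let $\tilde{\bm M}$ be the $k\times p$ matrix with rows $\tilde\bmu_g^\top$, and let $k'\le k$ be its rank. Choose $\ba_1,\dots,\ba_{k'}\in\Sp(2s)$ to maximize the volume spanned by the vectors $\tilde{\bm M}\ba_l$. This is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008). Define $c_l(\ba)$ and $\ba^\perp$ by
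\[
\ba=\sum_{l\le k'}c_l(\ba)\ba_l+\ba^\perp,\qquad \tilde{\bm M}\ba^\perp=\bm0 .
\]

\emph{Step 3 (scalar refits).} For each $l$, compute the sample versions of $A_j$ and $B_j$ in direction $\ba_l$ from the second half. Minimize the one-direction analogue of \eqref{crit} over all scalar models, and let $\hat\gamma_l$ be the fitted $\gamma$.

\emph{Step 4 (inversion).} Put $\hat\Gamma(\ba)=\sum_lc_l(\ba)\hat\gamma_l+(\ba^\perp)^\top\tilde\bSigma\tilde\bbeta$ and
\begin{equation}\label{est}
\hat\bbeta=\underset{\|\bbeta\|_0\le s,\ \|\bbeta\|_2\le L}{\arg\min}\ \max_{\ba\in\Sp(2s)}\bigl|\ba^\top\tilde\bSigma\bbeta-\hat\Gamma(\ba)\bigr| .
\end{equation}
Each step optimizes a continuous function over a compact set, and ties are broken measurably.

\subsection{Special examples}

{\it Two regimes and one covariate.} Let $X=\pm\Delta+\sigma W$. The choice $f(x)=x(x^2-\Delta^2)$ gives
\[
\beta^0=\frac{\E[Y\{X^3-(3\sigma^2+\Delta^2)X\}]}{2\sigma^2\Delta^2}.
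\]
With a known design, the sample version has error $O_p(n^{-1/2}\Delta^{-2})$, while least squares with an intercept has bias $O(\Delta)$. The better of the two has error $O_p(n^{-1/6})$ for every $\Delta\le1$.

{\it Pooled batches.} Suppose that data from $k$ sites are merged and the site labels are lost. The site effects $\bmu_g$ may be spread thinly over all covariates, or they may be concentrated on the support of $\bbeta^0$. In the second case the distortion can be as sparse as the signal, so sparsity alone cannot separate them. Both cases are covered below.

\section{Theoretical properties}

\subsection{Regularity conditions}\label{sec:cond}

The proofs are in the supplementary material. We impose the following conditions on \eqref{model}.
\begin{enumerate}
\item[(C1)] (Sparsity) $\|\bbeta^0\|_0\le s$ and $\|\bbeta^0\|_2\le L$.
\item[(C2)] (Design) The eigenvalues of $\bSigma$ lie in $[1/L,L]$, and $|\ba^\top\bmu_g|\le L$ for all $g$ and all $\ba\in\Sp(s)$.
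\item[(C3)] (Latent effect and error) $\max_g|u_g|\le L$ and $\E(\varepsilon^2\mid\bX,\xi)\le L^2$.
\end{enumerate}
The set $\Theta$ consists of the parameters that satisfy these bounds. Centers may coincide and weights may vanish, so $k$ is only an upper bound on the number of regimes. The law of $\varepsilon$ may depend on $(\bX,\xi)$. Define
\[
\Risk(n,N)=\inf_{\bar\bbeta}\ \sup\ \E\|\bar\bbeta-\bbeta^0\|_2,
\]
where the infimum is over all estimators and the supremum is over all models satisfying (C1)--(C3). Write $\Risk(n,\infty)$ for the same quantity when the estimator is also given the law of $\bX$. We assume throughout that $8d\le n\le N$.

\subsection{Minimax properties}

Let
\begin{equation}\label{rate}
\rho(n,N)=\sqrt{\frac dn}+n^{-\frac1{4k-2}}+N^{-\frac1{4k}}+\min\Bigl\{\Bigl(\frac dn\Bigr)^{\frac1{4k-2}},\Bigl(\frac dN\Bigr)^{\frac1{4k}}\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:upper}
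Under (C1)--(C3), the estimator \eqref{est} satisfies $\E\|\hat\bbeta-\bbeta^0\|_2\le C\rho(n,N)$.
\end{theorem}

The first term of \eqref{rate} is the rate of sparse regression without confounding (Raskutti et al., 2011). The second is the cost of a weak instrument, and the third is the cost of learning that instrument. The last is the cost of locating the confounded directions. It is a minimum because there are two ways to locate them: through nonlinearity of $\E(Y\mid\bX)$, which needs outcomes, or through non-normality of $\bX$, which does not.

\begin{theorem}\label{thm:lower}
We have $\Risk(n,N)\ge c\rho(n,N)$, and hence $\Risk(n,N)\asymp\rho(n,N)$. The lower bound already holds over the models in which $Y-\E(Y\mid\bX)$ is standard normal and independent of $\bX$.
\end{theorem}

The least favorable designs also show the limits of feature augmentation. They have regimes at distance of order $\Delta$ along a direction $\bv$. The posterior regime probabilities are ideal features, since they span $\E(U\mid\bX)$. By Lemma~\ref{lem:quad}, however, $\bv^\top\bX$ is within $L^2$ distance $O(\Delta^{2k-2})$ of their span. The local identification condition of Ye et al.\ (2026) therefore cannot hold uniformly for these features.

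\begin{corollary}\label{cor}
Under (C1)--(C3), the following hold.
\begin{enumerate}
\item[(I)] Without unlabeled data, $\Risk(n,n)\asymp(d/n)^{1/(4k-2)}+n^{-1/(4k)}$.
\item[(II)] With a known design, $\Risk(n,\infty)\asymp\sqrt{d/n}+n^{-1/(4k-2)}$.
\item[(III)] Along any sequence of $(n,N,p,s)$, we have $\Risk(n,N)=O\{\Risk(n,\infty)\}$ if and only if
\[
\min\bigl\{n^{2k}/d^{2k-1},\ d\,n^{2k/(2k-1)}\bigr\}=O(N).
\]
\end{enumerate}
\end{corollary}

That is, the design changes the exponent of the rate. If the design is known and $d\ge n^{(2k-2)/(2k-1)}$, confounding costs only a constant factor. For example, take $k=2$ and $s=p\asymp n^{2/3}$. The rate is $n^{-1/18}$ without unlabeled data, and it reaches the unconfounded rate $n^{-1/6}$ when $N\asymp n^2$. By comparison, $n$ covariate vectors determine the mixing distribution only at the rate $(p/n)^{1/8}\asymp n^{-1/24}$ (Bui, 2026). More generally, for $s=p$ the rate in (I) is $o\{(p/n)^{1/(4k)}\}$ whenever $p\to\infty$ and $p/n\to0$.

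\section{Implementation}

\subsection{A polynomial-time estimator}

The estimator \eqref{est} searches over supports. A cheaper one applies the scalar fit of Step 3 to the directions $\be_j$ and $(\be_j+\be_l)/\sqrt2$, $j\ne l$. It uses the whole sample and medians of means over $\lceil2\log(ep)\rceil$ blocks. Each fit has a bounded number of parameters and is carried out on a grid of mesh $1/N$. Collect the fitted $\gamma$'s of the directions $\be_j$ in a vector $\hat{\bm\gamma}$, and form $\hat\bSigma$ from the fitted $\sigma^2$'s by polarization. Following Cand\`es and Tao (2007), set
\[
\check\bbeta=\arg\min\bigl\{\|\bbeta\|_1:\|\hat\bSigma\bbeta-\hat{\bm\gamma}\|_\infty\le2\lambda\bigr\},\qquad
\lambda=C_1\Bigl\{\Bigl(\frac{\log ep}{n}\Bigr)^{\frac1{4k-2}}+\Bigl(\frac{\log ep}{N}\Bigr)^{\frac1{4k}}\Bigr\}.
\]
For fixed $k$, the cost is polynomial in $p$ and $N$.

\begin{proposition}\label{prop}
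Assume (C1)--(C3), let $C_1$ be a sufficiently large constant, and suppose that $L\sqrt s\,\lambda\le1$. Then $\|\check\bbeta-\bbeta^0\|_2\le8L\sqrt s\,\lambda$ with probability at least $1-2(ep)^{-2}$.
\end{proposition}

For bounded $s$, this is the minimax rate up to a power of $\log(ep)$. For growing $s$ and $N=n$, it guarantees a small error once $n$ is a large multiple of $s^{2k}\log(ep)$. Theorem~\ref{thm:upper} needs only a large multiple of $d$.

\subsection{A computational barrier}

Most of this loss is unavoidable for statistical query algorithms (Kearns, 1998). Such an algorithm adaptively chooses functions $h$ with $|h|\le1$, and receives $\E h(\bX,Y)$ up to an adversarial error of at most $\tau$. A sample of size $n$ corresponds to $\tau$ of order $n^{-1/2}$.

\begin{theorem}\label{thm:sq}
Let $1\le\ell\le s$ be an integer and let $\tau^2\ge C(\ell/s)^{2k-1}$. For every randomized algorithm making at most $c\tau^2(p/s^2)^\ell$ queries, there are a model satisfying (C1)--(C3) and valid answers under which its $\ell_2$ error is at least $c$ with probability at least $1/3$.
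\end{theorem}

When $p\ge s^3$, taking $\ell$ to be a large constant shows that polynomially many queries can give a small error only if $\tau^{-2}$ is at least of order $s^{2k-1}$. The proof adapts the hidden-direction method of Diakonikolas et al.\ (2017) and the counting argument of Feldman et al.\ (2017). Fan et al.\ (2018) prove a related barrier for detecting a sparse two-component mixture.

\section{Discussion}

Design information can correct a latent effect without approximating it. In model \eqref{model} it does so by providing instruments, and \eqref{rate} measures its value up to constants. The results are theoretical, and they treat $k$, $L$ and $s$ as known.

{\it The role of normality}. Some restriction on the within-regime law is necessary. If $X=M+Z$ with $M$ and $Z$ independent Bernoulli$(1/2)$, then $\E(M\mid X)=X/2$. The choices $(\beta^0,U)=(0,M)$ and $(1/2,0)$ then give the same regression function.

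{\it Stronger error assumptions}. In the lower bounds, the law of $\varepsilon$ depends on $(\bX,\xi)$, as a conditional mean model permits. If $\varepsilon$ is known to be independent of $(\bX,\xi)$, the outcome carries further information about the regime. Theorem~\ref{thm:upper} still applies, but we do not claim that it is then optimal.

{\it Computation}. Proposition~\ref{prop} and Theorem~\ref{thm:sq} leave a gap of a factor $s\log(ep)$ in the sample size. The best polynomial-time rate remains open.

\appendix
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\bigskip
\begin{center}{\bf\Large Supplementary Material}\end{center}

\section{Additional theoretical properties}

The first lemma constructs the regularized instrument.

\begin{lemma}\label{lem:inst}
Let $M$ take at most $k$ values in $[-R,R]$, and let $0<\delta\le1$. There are polynomials $f$ and $h$, of degrees at most $2k-1$ and $2k$, such that $|f|\le h$ on $\mathbb R$ and
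\[
\E f'(M)\ge1/k,\qquad \E h(M)\le C\delta,\qquad \|f\|\le C\delta^{2-2k},\qquad \|h\|\le C\delta^{1-2k}.
\]
\end{lemma}

The second lemma converts moment errors into parameter errors. Part (I) is the variance comparison of Wu and Yang (2020), and its short proof is included.

\begin{lemma}\label{lem:comp}
Consider two scalar models, the second marked by tildes. Suppose that $\max_j|A_j-\tilde A_j|\le\alpha$ and $\max_j|B_j-\tilde B_j|\le\zeta$. Then
\begin{enumerate}
\item[(I)] $|\sigma^2-\tilde\sigma^2|\le C\alpha^{1/k}$;
\item[(II)] $|\gamma-\tilde\gamma|\le C\{\zeta^{1/(2k-1)}+\alpha^{1/(2k)}\}$;
\item[(III)] if $\tilde M$ is constant, then $|\gamma-\tilde\gamma|\le C\omega(\alpha,\zeta)$, where
\[
\omega(\alpha,\zeta)=\zeta+\min\{\alpha^{1/(2k)},(\alpha+\zeta)^{1/(2k-1)}\}.
\]
\end{enumerate}
\end{lemma}

The third lemma is a standard median-of-means bound; see Lugosi and Mendelson (2019).

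\begin{lemma}\label{lem:mom}
Let $2\le b\le m$. Estimate the means of at most $e^{C_0b}$ variables, each of variance at most $C_0$, by medians of $b$ block means from $m$ independent observations. For $x\ge1$, the largest error exceeds $x\sqrt{2C_0b/m}$ with probability at most $(2e^{C_0}/x)^b$. Its expectation is at most $4e^{C_0}\sqrt{2C_0b/m}$.
\end{lemma}

For the lower bounds, let $Q$ follow the $k$-point Gauss--Hermite law, so that $\E Q^j=\E W^j$ for $j\le2k-1$. Put $\bar q=\max|Q|\ge1$ and $\kappa=1/(4\bar q)$. For $0<\Delta\le1/(2\bar q)$, let $\phi_\Delta$ be the density of $T_\Delta=\Delta Q+\sqrt{1-\Delta^2}\,W$, and define
\[
r_\Delta(t)=\E(Q\mid T_\Delta=t)-\Delta t .
\]

\begin{lemma}\label{lem:quad}
The following hold uniformly in $\Delta$.
\begin{enumerate}
\item[(I)] $\mathrm{KL}(\phi_\Delta\,\|\,\phi)\le C\Delta^{4k}$.
\item[(II)] There is a polynomial $\varpi$ of degree at most $2k-1$, depending only on $k$, such that $|r_\Delta(t)-\Delta^{2k-1}\varpi(t)|\le C\Delta^{2k}(1+|t|)^{2k}$ for all $t$.
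\end{enumerate}
In particular, $\E r_\Delta^2(T_\Delta)\le C\Delta^{4k-2}$.
\end{lemma}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:inst}}

Let $x_1,x_2,\dots$ be the distinct values of $M$, with $\Pr(M=x_1)\ge1/k$. There are at most $k-1$ nonzero distances $|x_g-x_1|$. Hence one of the $k$ intervals $((8k)^{i-1}\delta,(8k)^i\delta]$, $1\le i\le k$, contains none of them. Write this interval as $(\delta',8k\delta']$, so that $\delta\le\delta'\le C\delta$. Let $\mathcal F=\{g:|x_g-x_1|>8k\delta'\}$, and define
\[
\Lambda(x)=\prod_{g\in\mathcal F}\frac{x-x_g}{x_1-x_g},\qquad f(x)=(x-x_1)\Lambda^2(x),\qquad h(x)=\Bigl\{\delta+\frac{(x-x_1)^2}{\delta}\Bigr\}\Lambda^2(x).
\]
Clearly $|f|\le h$. Since $|\mathcal F|\le k-1$ and $\|\Lambda\|\le C\delta^{1-k}$, the bounds on degrees and norms follow.

Both $f'$ and $h$ vanish at $x_g$ for $g\in\mathcal F$. Every other value $x$ of $M$ satisfies $|x-x_1|\le\delta'$. At such a value, $|\Lambda(x)|\le\{1+1/(8k)\}^k\le2$, so $h(x)\le C\delta$. Moreover,
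\[
f'(x)=\Lambda^2(x)\Bigl\{1+2\sum_{g\in\mathcal F}\frac{x-x_1}{x-x_g}\Bigr\}\ge\Lambda^2(x)\Bigl(1-\frac{2k}{8k-1}\Bigr)\ge0 .
\]
Since $f'(x_1)=1$, we obtain $\E f'(M)\ge1/k$ and $\E h(M)\le C\delta$.

\subsection{Proof of Lemma \ref{lem:comp}}

All moments are bounded, so we may assume $\alpha,\zeta\le C$. Parts (I) and (II) are symmetric in the two models. For these parts, assume $\varsigma^2=\sigma^2-\tilde\sigma^2\ge0$, and put $M_*=M+\varsigma W_1$ with an independent standard normal $W_1$. Then $(V,T)$ has the law of $(V,M_*+\tilde\sigma W)$. Applying the moment bounds to $\psi_{q,\tilde\sigma}$ and using \eqref{heat} gives
\begin{gather}
|\E q(M_*)-\E q(\tilde M)|\le C\alpha\|q\|,\label{S1}\\
\bigl|\E\{Vq(M_*)\}+\gamma\E q'(M_*)-\E\{\tilde Vq(\tilde M)\}-\tilde\gamma\E q'(\tilde M)\bigr|\le C\zeta\|q\|,\label{S2}
\end{gather}
for polynomials $q$ of degree at most $2k$ and $2k-1$, respectively.

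For (I), let $P$ be a monic polynomial of degree $k$ with roots in $[-R,R]$ that vanishes on the support of $\tilde M$. Given $M$, the coefficient of $H_k(W_1)$ in the Hermite expansion of $P(M_*)$ is $\varsigma^k$. Thus \eqref{S1} with $q=P^2$ yields $k!\,\varsigma^{2k}\le\E P^2(M_*)\le C\alpha$.

For (II), take $f$ and $h$ from Lemma~\ref{lem:inst} applied to $\tilde M$. By \eqref{S1}, $\E h(M_*)\le C(\delta+\alpha\delta^{1-2k})$. Use \eqref{S2} with $q=f$ and \eqref{S1} with $q=f'$ to obtain
\begin{align*}
|\gamma-\tilde\gamma|/k&\le C(\zeta+\alpha)\|f\|+R\,\E h(M_*)+R\,\E h(\tilde M)\\
&\le C(\delta+\zeta\delta^{2-2k}+\alpha\delta^{1-2k}).
\end{align*}
The resulting bound also holds for $\delta>1$, because $|\gamma-\tilde\gamma|\le2R$. Letting $\delta$ decrease to $\zeta^{1/(2k-1)}+\alpha^{1/(2k)}$ proves (II).

For (III), we assume no ordering of the variances. Put $\bar v=\E\tilde V$. Since $\tilde M$ is constant, $\tilde V$ is independent of $\tilde T$, and $\tilde B_j=\bar v\tilde A_j+j\tilde\gamma\tilde A_{j-1}$. Hence $|B_j-\bar vA_j-j\tilde\gamma A_{j-1}|\le C(\alpha+\zeta)$. Applying this to $\psi_{q,\sigma}$ gives, for $q$ of degree at most $2k-1$,
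\begin{equation}\label{S3}
\bigl|\E\{(V-\bar v)q(M)\}+(\gamma-\tilde\gamma)\E q'(M)\bigr|\le C(\alpha+\zeta)\|q\| .
\end{equation}
First take $q=f$ from Lemma~\ref{lem:inst} applied to $M$. This gives $|\gamma-\tilde\gamma|\le C\{\delta+(\alpha+\zeta)\delta^{2-2k}\}$. Optimizing over $\delta$ yields $|\gamma-\tilde\gamma|\le C(\alpha+\zeta)^{1/(2k-1)}$.

Next take $q(x)=x-\E M$. Since $\Var(\tilde T)=\tilde\sigma^2$, part (I) gives
\[
\Var(M)=\Var(T)-\sigma^2\le\tilde\sigma^2-\sigma^2+C\alpha\le C\alpha^{1/k}.
\]
Therefore \eqref{S3} yields $|\gamma-\tilde\gamma|\le C(\zeta+\alpha^{1/(2k)})$. The two bounds together prove (III).

\subsection{Proof of Lemma \ref{lem:mom}}

Each block has at least $m/(2b)$ observations. By Chebyshev's inequality, a block mean errs by more than $x\sqrt{2C_0b/m}$ with probability at most $x^{-2}$. The median does so only if at least $b/2$ blocks do, which has probability at most $2^bx^{-b}$. A union bound gives the tail bound. Integrating $\min\{1,(2e^{C_0}/x)^2\}$ over $x>0$ gives the expectation.

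\subsection{Proof of Lemma \ref{lem:quad}}

The ratio $\phi_\Delta/\phi$ is bounded for each $\Delta$, and $\E H_j(T_\Delta)=\Delta^j\E H_j(Q)$. The last expectation vanishes for $1\le j<2k$. Parseval's identity and Cram\'er's inequality $|H_j(x)|\le2\sqrt{j!}\,e^{x^2/4}$ give
\[
\mathrm{KL}(\phi_\Delta\,\|\,\phi)\le\chi^2(\phi_\Delta\,\|\,\phi)=\sum_{j\ge2k}\frac{\Delta^{2j}\{\E H_j(Q)\}^2}{j!}\le C\Delta^{4k},
\]
since $\Delta\le1/2$. This proves (I).

For (II), Bayes' formula gives
\[
\E(Q\mid T_\Delta=t)=\frac{\E(Qe^G)}{\E(e^G)},\qquad G=\frac{\Delta tQ-\Delta^2Q^2/2}{1-\Delta^2}.
\]
Fix $t$, and regard the ratio as a function of $\Delta\in[0,1/2]$. Its derivative of order $2k$ is a finite sum of joint cumulants, under the tilted law of $Q$, of $Q$ and at most $2k$ derivatives of $G$. Each of these derivatives is bounded by $C(1+|t|)$. Thus the Taylor remainder after order $2k-1$ is at most $C\Delta^{2k}(1+|t|)^{2k}$.

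The coefficient of $\Delta^j$ in $e^G$ is a polynomial of degree at most $j$ in each of $Q$ and $t$. Hence the coefficient of $\Delta^j$ in the ratio is a polynomial in $t$ of degree at most $j$, determined by the first $j+1$ moments of $Q$. For $j\le2k-2$, it is unchanged if $Q$ is replaced by a standard normal variable. After that replacement the ratio is exactly $\Delta t$. Taking $\varpi$ to be the coefficient of $\Delta^{2k-1}$ proves (II).

\subsection{Proof of Theorem \ref{thm:upper}}

Splitting $\ba\in\Sp(s_*)$ into $2(k+1)$ pieces with at most $s$ entries each gives $|\ba^\top\bmu_g|\le L\sqrt{2(k+1)}$. Also $|V|\le L+L^2$, $\sigma^2\le L$ and $|\gamma|\le L^2$. Thus every such direction induces a scalar model. By (C3), the variables $T^j$ and $YT^j$, $j\le2k$, have variances at most $C$.

We first control the pilot fit. Since $\log|\mathcal N|\le Cd$, Lemma~\ref{lem:mom} gives $\E F(\vartheta^0)\le C\sqrt d$. The condition $n\ge8d$ ensures that there are enough observations for the blocks. Define
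\[
\alpha=\max_j\sup_{\ba\in\Sp(s_*)}|A_j(\ba;\tilde\vartheta)-A_j(\ba;\vartheta^0)|,\qquad
\zeta=\max_j\sup_{\ba\in\Sp(s_*)}|B_j(\ba;\tilde\vartheta)-B_j(\ba;\vartheta^0)| .
\]
Each difference is a homogeneous polynomial $P(\ba)$ of degree at most $2k$. On a Euclidean space, such a polynomial has the same norm as its symmetric multilinear form (Banach, 1938). On the unit sphere of a fixed support, this implies $|P(\ba)-P(\ba')|\le2k\|\ba-\ba'\|_2\sup|P|$. The supremum of $|P|$ is therefore at most twice its maximum over the net. Since $F(\tilde\vartheta)\le F(\vartheta^0)$, we get $\sqrt N\alpha+\sqrt n\,\zeta\le4F(\vartheta^0)$. Consequently,
\begin{equation}\label{S4}
\E\alpha\le C\sqrt{d/N},\qquad \E\zeta\le C\sqrt{d/n}.
\end{equation}

We next control the refits. Given the first half, each $\ba_l$ is fixed, and the criterion of Step 3 has expectation at most $C$ at the true scalar model. The fitted and true moments thus differ in expectation by at most $CN^{-1/2}$ for the $A_j$ and $Cn^{-1/2}$ for the $B_j$. Put $\gamma_l=\ba_l^\top\bSigma\bbeta^0$. Lemma~\ref{lem:comp}(II) and Jensen's inequality give
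\begin{equation}\label{S5}
\E\sum_{l\le k'}|\hat\gamma_l-\gamma_l|\le C\bigl\{n^{-1/(4k-2)}+N^{-1/(4k)}\bigr\}.
\end{equation}

Now let $\ba\in\Sp(2s)$. Since $\Sp(2s)$ contains the coordinate vectors, the maximal volume in Step 2 is positive when $k'\ge1$. Replacing $\ba_l$ by $\ba$ multiplies this volume by $|c_l(\ba)|$, so $|c_l(\ba)|\le1$. It follows that $\|\ba^\perp\|_0\le s_*$ and $\|\ba^\perp\|_2\le k+1$. In the direction of $\ba^\perp$, the pilot model has $\tilde M=0$. Lemma~\ref{lem:comp}(III) therefore gives
\[
|\hat\Gamma(\ba)-\ba^\top\bSigma\bbeta^0|\le\sum_l|\hat\gamma_l-\gamma_l|+|(\ba^\perp)^\top(\tilde\bSigma\tilde\bbeta-\bSigma\bbeta^0)|\le\sum_l|\hat\gamma_l-\gamma_l|+C\omega(\alpha,\zeta).
\]
The union of the supports of $\ba$ and $\bbeta^0$ has size at most $3s\le s_*$. By Lemma~\ref{lem:comp}(I), the corresponding submatrix of $\tilde\bSigma-\bSigma$ has operator norm at most $C\alpha^{1/k}$. Since $\alpha$ is bounded, this is at most $C\omega(\alpha,\zeta)$. Thus the objective in \eqref{est}, evaluated at $\bbeta^0$, is at most
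\[
\mathcal E=\sum_l|\hat\gamma_l-\gamma_l|+C\omega(\alpha,\zeta).
\]
The same bound holds at $\hat\bbeta$ by minimality. If $\hat\bbeta\ne\bbeta^0$, take $\ba=(\hat\bbeta-\bbeta^0)/\|\hat\bbeta-\bbeta^0\|_2\in\Sp(2s)$. Then
\[
\|\hat\bbeta-\bbeta^0\|_2/L\le\ba^\top\tilde\bSigma(\hat\bbeta-\bbeta^0)\le2\mathcal E .
\]
Finally, $\omega$ is concave and increasing. Hence \eqref{S4}, \eqref{S5} and $N\ge n$ give $\E\mathcal E\le C\rho(n,N)$.

\subsection{Proof of Theorem \ref{thm:lower}}

For $\bv\in\Sp(s)$, $0<\Delta\le1/(2\bar q)$ and $0\le\theta\le\kappa$, index the regimes by the values of $Q$ and set
\begin{equation}\label{S6}
\bX=\Delta Q\bv+\bZ,\qquad \bSigma=\bm I-\Delta^2\bv\bv^\top,\qquad U=\theta Q,\qquad \bbeta^0=-\theta\Delta\bv .
\end{equation}
Then $\bv^\top\bX$ has density $\phi_\Delta$. The component of $\bX$ orthogonal to $\bv$ is standard normal and independent of $(Q,\bv^\top\bX)$. Therefore
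\[
m(\bX):=\bX^\top\bbeta^0+\E(U\mid\bX)=\theta\,r_\Delta(\bv^\top\bX).
\]
Let $D=U-\E(U\mid\bX)$, so that $|D|\le1/2$. Given $(\bX,Q)$, let $Y-m(\bX)$ have the density
\[
\phi(y)\bigl\{1+\sqrt{\pi/2}\,D\,\sign(y)\bigr\}.
\]
This density is positive, with mean $D$ and second moment $1$. Hence $\E(Y\mid\bX,Q)=\bX^\top\bbeta^0+U$, and (C1)--(C3) hold. Since $\E(D\mid\bX)=0$, the law of $Y$ given $\bX$ alone is exactly $N(m(\bX),1)$. Denote the law of the whole data set by $P_{\bv,\Delta,\theta}$.

We use two standard bounds (Tsybakov, 2009, Chapter 2). By Le Cam's bound, two data laws at total variation distance at most $1/2$ force a risk of at least a quarter of the distance between their coefficients. By Fano's inequality, if $J\ge16$ laws each have divergence at most $(\log J)/4$ from a common reference law, then every test among them errs with probability at least $1/2$ under one of them. The risk is then at least a quarter of the smallest distance between their coefficients. We treat the four terms of \eqref{rate} separately.

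\emph{(a) The term $n^{-1/(4k-2)}$.} The laws $P_{\be_1,\Delta,0}$ and $P_{\be_1,\Delta,\kappa}$ have the same design, and their coefficients differ by $\kappa\Delta$. Their divergence is $n\kappa^2\E r_\Delta^2(T_\Delta)/2\le Cn\Delta^{4k-2}$. Take $\Delta=cn^{-1/(4k-2)}$, and apply Pinsker's inequality and Le Cam's bound.

\emph{(b) The term $N^{-1/(4k)}$.} Compare $P_{\be_1,\Delta,\theta}$, where $\theta=2^{1-2k}\kappa$, with $P_{\be_1,\Delta/2,\kappa}$. Their coefficients differ by $\kappa\Delta(1/2-2^{1-2k})\ge\kappa\Delta/4$. Since $\theta\Delta^{2k-1}=\kappa(\Delta/2)^{2k-1}$, the leading terms in Lemma~\ref{lem:quad}(II) cancel, and
\[
|\theta r_\Delta(t)-\kappa r_{\Delta/2}(t)|\le C\Delta^{2k}(1+|t|)^{2k}.
\]
As a reference law, take $\bX\sim N(\bm0,\bm I)$ together with the second model's law of $Y$ given $\bX$. By the chain rule and Lemma~\ref{lem:quad}(I), both data laws have divergence at most $C(N+n)\Delta^{4k}$ from it. With $\Delta=cN^{-1/(4k)}$, both are within total variation distance $1/4$ of the reference, and Le Cam's bound applies.

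If $d$ is at most a constant $d_0\ge4$, the remaining two terms are at most $Cn^{-1/(4k-2)}$, and the proof is complete. Assume $d>d_0$, so that $p\ge d>4$, and put $s'=\min(s,\lfloor p/4\rfloor)$. By Lemma 4.10 of Massart (2007), there are at least $\exp\{0.233\,s'\log(p/s')\}$ binary vectors of weight $s'$ with pairwise Hamming distances exceeding $s'/2$. After normalization they form a set $\mathcal V\subset\Sp(s)$ with pairwise distances at least $1/\sqrt2$ and $\log|\mathcal V|\ge cd$. Choose $d_0$ so that $|\mathcal V|\ge16$. In the next two cases, the reference law has independent $\bX\sim N(\bm0,\bm I)$ and $Y\sim N(0,1)$.

\emph{(c) The minimum term.} By Lemma~\ref{lem:quad}, each $P_{\bv,\Delta,\kappa}$, $\bv\in\mathcal V$, has divergence at most $C(N\Delta^{4k}+n\Delta^{4k-2})$ from the reference. This is at most $(\log|\mathcal V|)/4$ for
\[
\Delta=c\min\{(d/n)^{1/(4k-2)},(d/N)^{1/(4k)}\}.
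\]
The coefficients are separated by $\kappa\Delta/\sqrt2$, so Fano's inequality applies.

\emph{(d) The term $\sqrt{d/n}$.} Take $\bX\sim N(\bm0,\bm I)$, $U=0$, independent standard normal errors, and $\bbeta^0=\Delta\bv$ with $\bv\in\mathcal V$. The divergence from the reference is $n\Delta^2/2$. Fano's inequality with $\Delta=c\sqrt{d/n}$ completes the proof.

\subsection{Proof of Corollary \ref{cor}}

Part (I) follows by putting $N=n$ in \eqref{rate}, since $d\le n$. For (II), each of the constructions (a) and (d) uses a single design, so their lower bounds persist when the design is known. Conversely, a known design lets us simulate any number of unlabeled observations. Averaging $\hat\bbeta$ over the simulation does not increase its risk, and we may let $N\to\infty$ in Theorem~\ref{thm:upper}.

For (III), write $\rho_\infty=\sqrt{d/n}+n^{-1/(4k-2)}$. The stated condition is equivalent to $(d/N)^{1/(4k)}=O(\rho_\infty)$, which implies $\rho(n,N)=O(\rho_\infty)$. Conversely, suppose that $\rho(n,N)=O(\rho_\infty)$. Where the minimum in \eqref{rate} is attained by its second entry, the condition follows at once. Elsewhere $(d/n)^{1/(4k-2)}=O(\rho_\infty)$, which forces $\min(d,n/d)=O(1)$. If $d$ is bounded, the condition follows from $N^{-1/(4k)}=O(\rho_\infty)$. If $n/d$ is bounded, then $\rho_\infty$ is bounded away from zero while $d/N\le1$.

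\subsection{Proof of Proposition \ref{prop}}

Apply Lemma~\ref{lem:mom} with $x=2e^{C_0+1}$, once to the $A_j$ and once to the $B_j$. With probability at least $1-2(ep)^{-2}$, their estimation errors in all directions used are at most $C\sqrt{\log(ep)/N}$ and $C\sqrt{\log(ep)/n}$, respectively. The moments are Lipschitz in the scalar parameters, so the grid raises the minimal criterion by at most $C$. The fitted moments thus obey the same error bounds with a larger constant. For large $C_1$, parts (I) and (II) of Lemma~\ref{lem:comp} give
\[
\|\hat{\bm\gamma}-\bSigma\bbeta^0\|_\infty\le\lambda,\qquad \max_{j,l}|\hat\Sigma_{jl}-\Sigma_{jl}|\le\lambda^2 .
\]
Since $\|\bbeta^0\|_1\le L\sqrt s\le1/\lambda$, the vector $\bbeta^0$ is feasible, and hence $\|\check\bbeta\|_1\le\|\bbeta^0\|_1$. For $\bm\delta=\check\bbeta-\bbeta^0$, this implies $\|\bm\delta\|_1\le2\sqrt s\|\bm\delta\|_2$ and
\[
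\|\bSigma\bm\delta\|_\infty\le\|(\bSigma-\hat\bSigma)\check\bbeta\|_\infty+\|\hat\bSigma\check\bbeta-\hat{\bm\gamma}\|_\infty+\|\hat{\bm\gamma}-\bSigma\bbeta^0\|_\infty\le4\lambda .
\]
Therefore $\|\bm\delta\|_2^2/L\le\bm\delta^\top\bSigma\bm\delta\le8\sqrt s\,\lambda\|\bm\delta\|_2$.

\subsection{Proof of Theorem \ref{thm:sq}}

We keep \eqref{S6} with $\theta=\kappa$, but change the errors so that $\bv^\top\bX$ has its first $2k-2$ moments standard normal conditionally on $Y$. Write $T=T_\Delta$, $m(t)=\kappa r_\Delta(t)$ and $\varrho(y)=e^{-|y|}/2$. For $0\le j\le2k-2$, define
\[
b_j(y)=\E\bigl[\{\varrho(y-m(T))-\varrho(y)\}H_j(T)\bigr].
\]
We have $|\varrho(y-m)-\varrho(y)|\le\varrho(y)|m|e^{|m|}$ and $|m(t)|\le(1+|t|)/4$. Lemma~\ref{lem:quad}(II) then gives $|b_j|\le C\Delta^{2k-1}\varrho$. Also $\int b_j=0$ and
\[
\int yb_j(y)\,dy=\kappa\,\E\{(Q-\Delta T)H_j(T)\}=0 .
\]
Indeed, the expression inside the last expectation has degree at most $2k-1$ in $Q$. So $Q$ may be replaced by a standard normal variable, which makes $Q-\Delta T$ independent of $T$.

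Let $P_j$ be the polynomials of degree at most $2k-2$ with $\int_{-1}^1P_jH_i=1\{i=j\}$ for $0\le i,j\le2k-2$. Put
\[
\varrho(y\mid t)=\varrho(y-m(t))-\frac{1\{|t|\le1\}}{\phi_\Delta(t)}\sum_{j=0}^{2k-2}b_j(y)P_j(t).
\]
Since $\phi_\Delta\ge c$ on $[-1,1]$, we can fix a small constant $\Delta$ for which $\varrho(y\mid t)/\varrho(y-m(t))$ lies in $[1/2,3/2]$. Then $\varrho(\cdot\mid t)$ is a density with mean $m(t)$, and by construction
\begin{equation}\label{S7}
\E\{\varrho(y\mid T)H_j(T)\}=\varrho(y)1\{j=0\},\qquad 0\le j\le2k-2 .
\end{equation}
Given $(\bX,Q)$ with $\bv^\top\bX=t$, let $Y$ have the density
\[
\varrho(y\mid t)+D\,\sign(y-m(t))\,\varrho(y-m(t)),\qquad D=U-\E(U\mid\bX).
\]
This density is nonnegative, has mean $m(t)+D$, and has variance at most $3$. Thus \eqref{model} and (C1)--(C3) hold, with $\|\bbeta^0\|_2=\kappa\Delta$. Given $\bX$ alone, $Y$ has the density $\varrho(y\mid\bv^\top\bX)$. Write $\E_{\bv}$ for expectation under this model.

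Let $\E_0$ refer to the null model with independent $\bX\sim N(\bm0,\bm I)$ and $Y\sim\varrho$, in which $\bbeta^0=\bm0$. The likelihood ratio against the null is $\mathcal L_{\bv}=\mathcal L(\bv^\top\bX,Y)$, where
\[
\mathcal L(t,y)=\frac{\phi_\Delta(t)\varrho(y\mid t)}{\phi(t)\varrho(y)}\le Ce^{|t|}.
\]
In particular, $C_2=\E_0\mathcal L_{\bv}^2$ is a finite constant. By \eqref{S7}, the Hermite expansion of $\mathcal L(\cdot,y)-1$ has no term of degree below $2k-1$. Since $\E_0\{H_i(\bv^\top\bX)H_j(\bv'^\top\bX)\}=1\{i=j\}\,j!\,(\bv^\top\bv')^j$, it follows that
\[
|\E_0\{(\mathcal L_{\bv}-1)(\mathcal L_{\bv'}-1)\}|\le C_2|\bv^\top\bv'|^{2k-1}.
\]

A fraction at most $\binom s\ell(s/p)^\ell\le(s^2/p)^\ell$ of the $s$-subsets of $\{1,\dots,p\}$ meet a given one in $\ell$ or more points. Greedy selection of normalized indicator vectors therefore gives $\mathcal V\subset\Sp(s)$ with $|\mathcal V|\ge(p/s^2)^\ell$ and pairwise inner products in $[0,\ell/s]$. For a query $h$, let $\mathcal B$ be the set of $\bv\in\mathcal V$ with $|\E_{\bv}h-\E_0h|>\tau$. With suitable signs, the Cauchy--Schwarz inequality gives
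\[
|\mathcal B|^2\tau^2\le\E_0\Bigl\{\sum_{\bv\in\mathcal B}\pm(\mathcal L_{\bv}-1)\Bigr\}^2\le C_2|\mathcal B|+C_2|\mathcal B|^2(\ell/s)^{2k-1}.
\]
If $\tau^2\ge2C_2(\ell/s)^{2k-1}$, then $|\mathcal B|\le2C_2/\tau^2$.

Answer each query with $\E_0h$ whenever this is valid, and with its exact expectation otherwise. Suppose that the algorithm makes at most $\tau^2|\mathcal V|/(4C_2)$ queries. For each random seed, at least half of the $\bv\in\mathcal V$ then produce the same transcript as the null. If the null output has norm at least $\kappa\Delta/2$ with probability at least $1/3$, the null model proves the claim. Otherwise, averaging over $\mathcal V$ yields a $\bv$ under which the output has norm below $\kappa\Delta/2$ with probability at least $1/3$. On that event its error exceeds $\kappa\Delta/2$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 74:97--114.

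Banach, S. (1938). \"Uber homogene Polynome in $(L^2)$. \emph{Studia Math.}, 7:36--44.

Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. \emph{Econometrica}, 83:1147--1184.

Bui, Q. D. (2026). Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146.

Burauel, P., Eberhardt, F., and Besserve, M. (2024). Controlling for discrete unmeasured confounding in nonlinear causal models. arXiv:2408.05647.

Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.}, 35:2313--2351.

\'Cevid, D., B\"uhlmann, P., and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. \emph{J. Mach. Learn. Res.}, 21(232):1--41.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{Proc. FOCS}, 73--84.

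Doss, N., Wu, Y., Yang, P., and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.}, 51:62--95.

Ebbes, P., Wedel, M., B\"ockenholt, U., and Steerneman, T. (2005). Solving and testing for regressor-error (in)dependence when no instrumental variables are available. \emph{Quant. Mark. Econ.}, 3:365--392.

Fan, J., Liu, H., Wang, Z., and Yang, Z. (2018). Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM}, 64(2), Article 8.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46:2844--2870.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45:983--1006.

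Lewbel, A. (1997). Constructing instruments for regressions with measurement error when no additional data are available, with an application to patents and R\&D. \emph{Econometrica}, 65:1201--1213.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.}, 19:1145--1190.

Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.

Mundlak, Y. (1978). On the pooling of time series and cross section data. \emph{Econometrica}, 46:69--85.

Nath, A. and Yuan, M. (2026). Linear regression beyond covariance: latent slope spectra from higher-order cumulants. arXiv:2610.17772.

Raskutti, G., Wainwright, M. J., and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory}, 57:6976--6994.

Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica}, 18:375--389.

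Saha, A., Bates, S., and Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48:1981--2007.

Ye, S., Wang, G., Zhang, C., and Liang, Y. (2026). Design-assisted regression. arXiv:2609.12886.

}
\end{document}
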